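\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}

\title{In-Context Learning of Linear Systems:\\ Lower Bounds for Gradient-Based Pre-training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cole, Lu, Xu and Zhang proved that a linear transformer which globally minimizes its empirical risk on diverse linear systems generalizes under task shifts. We show that this guarantee does not extend to transformers trained by gradient flow. In even dimension, every diverse distribution of symmetric matrices with spectrum in $[1,2]$ produces a spurious local minimum. From a balanced random orthogonal initialization, gradient flow on the long-prompt risk fails to generalize with probability at least $1/2$, however such tasks are chosen and ordered. We then construct a diverse distribution in dimension $d$ on which Gaussian initialization succeeds with probability at most $2^{5-d}$ at every scale in $(0,1]$, and with probability tending to zero as the scale vanishes. For rotation-invariant tasks in even dimension $d\ge8$ we find the exact threshold: spurious local minima appear when the effective rank of the solution operator crosses $(d-1)/2+1/d$.
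\end{abstract}

\section{Introduction}
In \textit{in-context learning} (ICL), a pre-trained transformer receives a prompt of labeled examples and predicts the label of a new query with its weights held fixed. For scalar linear regression with isotropic tasks, the theory covers both training and prediction. Gradient flow from a suitable small initialization takes a single linear attention layer to a global minimum of the population risk, and this minimum generalizes under task shifts \cite{zfb}.

Cole, Lu, Xu and Zhang \cite{clxz} studied the vector-valued problem, in which a task is an invertible matrix $A$ and the label of $x$ is $A^{-1}x$. Here a global minimum need not generalize under task shifts. They showed that it does if the pre-training tasks are \textit{diverse}. In particular, if only scalar matrices commute with all ratios $A_1A_2^{-1}$ of pre-training tasks, then the error of the empirical risk minimizer tends to zero uniformly over bounded sets of tasks. Conditions of this kind have since been verified for random Schr\"odinger operators \cite{cls}.

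These results concern global minimizers of a nonconvex risk. We ask whether they can be strengthened, as in the scalar case, to the transformers that gradient flow produces. The answer is no, even for the random matrix ensemble used in the experiments of \cite{clxz}.

\subsection{Our contributions}
\begin{enumerate}
\item \textbf{(Lower bounds for all well-conditioned tasks):} In even dimension, no schedule of symmetric tasks with spectrum in $[1,2]$ raises the success probability of balanced orthogonal initialization above $1/2$. Every diverse distribution of such tasks also has a spurious local minimum; see Theorems \ref{thm:flow} and \ref{thm:spurious}.
\item \textbf{(Failure at every initialization scale):} We construct one diverse distribution on which gradient flow has exponentially small success probability, uniformly over the scale $\alpha\in(0,1]$ of a Gaussian initialization. Small multiples of the identity fail as well; see Theorem \ref{thm:scales}.
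\item \textbf{(A sharp threshold for random matrices):} For rotation-invariant ensembles we locate the exact boundary between landscapes with and without spurious local minima. On the favorable side, gradient flow converges globally from almost every initialization. Hence the constant $2$ above cannot be replaced by $6$; see Theorem \ref{thm:threshold}.
\end{enumerate}

\subsection{Related work}
\paragraph{Training dynamics and task diversity in ICL}
The landscape and dynamics of linear attention for scalar regression are studied in \cite{ahn,zfb,zsls}. The work \cite{cswy} proves convergence of multi-head softmax attention for multi-task regression with a fixed block structure. The effect of the task distribution on out-of-domain error is analyzed in \cite{kwon,letey} for scalar labels and in \cite{clxz,cls} for linear systems, in each case at a minimizer of the risk. We are not aware of earlier results on local minima or gradient flow in the model of \cite{clxz}.

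\paragraph{Nonconvex low-rank recovery}
The risk is a least-squares loss in the rank-one tensor $P\otimes Q$ formed by the two weight matrices. Such losses have no spurious local minima under a restricted isometry property \cite{gjz,zsl}, and small random initialization then succeeds \cite{ss}. We borrow from this literature the idea of testing the Hessian in the direction of the ground truth. Our threshold, however, lies far outside the restricted isometry regime.

Yalcin et al.\ \cite{yzls} construct matrix completion problems on which randomly initialized gradient flow fails with high probability, by perturbing a problem with many global minima. We use their idea for initialization scales bounded away from zero. Vanishing scales need a different mechanism. We analyze it through the limiting trajectory that leaves the origin, as in \cite{lll}. The sign of a determinant is a known obstruction in balanced deep matrix factorization, where it is always conserved \cite{rc}. In our model it is not conserved in general, and whether it can change depends on the conditioning of the tasks.

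\section{Problem set-up}
\subsection{In-context learning of linear systems}
We use the model of \cite{clxz}. A task $A\in\R^{d\times d}$ is drawn from a distribution $P_\A$, which in this paper is supported on a compact set of symmetric positive definite matrices. We write $B=A^{-1}$. Given independent covariates $x_1,\dots,x_{n+1}\sim\mathcal N(0,\Sigma)$ and labels $y_i=Bx_i$, the transformer with parameters $\theta=(P,Q)\in\R^{d\times d}\times\R^{d\times d}$ predicts
\[
y^\theta_{n+1}=P\Big(\frac1n\sum_{i=1}^ny_ix_i^T\Big)Qx_{n+1}.
\]
The empirical risk $\cR_{n,N}$ is the average of $|y_{n+1}^\theta-Bx_{n+1}|^2$ over $N$ independent tasks and prompts. The long-prompt risk is
\[
\cR_\infty(\theta)=\E_{A\sim P_\A}\,\ell_{B}(\theta),\qquad \ell_B(\theta)=\|(PB\Sigma Q-B)\Sigma^{1/2}\|^2 .
\]
Here $\|\cdot\|$ is the Frobenius norm, and $|\theta|^2=\|P\|^2+\|Q\|^2$.

Both risks are polynomials in $\theta$. Each coefficient of $\cR_{n,N}$ is an average of $N$ independent variables. Their variance is bounded uniformly in $n$, and their mean is within $O(1/n)$ of the corresponding coefficient of $\cR_\infty$. Therefore
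\begin{equation}\label{eq:coef}
\cR_{n,N}\to\cR_\infty\quad\text{coefficientwise in probability as }n,N\to\infty .
\end{equation}

\subsection{Out-of-domain generalization}
We test on the class $\A_*=\{A=A^T: I\preceq A\preceq2I\}$ and define the \textbf{uniform error}
\[
\cE(\theta)=\sup_{A\in\A_*}\ell_{A^{-1}}(\theta).
\]
By Jensen's inequality, $\sup_{A\in\A_*}\E|y^\theta_{m+1}-A^{-1}x_{m+1}|^2\ge\cE(\theta)$ for every $m$. A lower bound on $\cE$ thus holds for test prompts of any length.

We say that $P_\A$ satisfies the \textbf{centralizer condition} if only scalar matrices commute with all $A_1A_2^{-1}$ for $A_1,A_2\in\operatorname{supp}P_\A$. Under this condition, the zeros of $\cR_\infty$ are the points $(tI,t^{-1}\Sigma^{-1})$ with $t\ne0$, and norm-constrained empirical risk minimizers satisfy $\cE(\widehat\theta)\to0$ in probability \cite[Proposition 2 and Corollary 1]{clxz}.

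The \textbf{benchmark ensemble} is the law of $A=UDU^T$, where $U$ is Haar orthogonal and $D$ is diagonal with independent entries uniform on $[1,2]$; see \cite[Section 6.1]{clxz}, where $d=10$. Its support is $\A_*$. Any distribution whose support contains $\A_*$ satisfies the centralizer condition.

\subsection{Gradient flow}
The gradient flow of a risk $f$ is $\dot\theta=-\frac12\nabla f(\theta)$. For $f=\ell_B$ with $B$ symmetric, it reads
\begin{equation}\label{eq:flow}
\dot P=(B-PB\Sigma Q)\Sigma Q^T\Sigma B,\qquad \dot Q=\Sigma BP^T(B-PB\Sigma Q)\Sigma .
\end{equation}
A \textbf{curriculum} is a time-dependent task distribution for which the second moments of $B$ are piecewise continuous in time. Its flow averages \eqref{eq:flow} over the current distribution. We call $\theta$ \textbf{balanced} if $Q=P^T$. When $\Sigma=I$, the flow of any curriculum preserves this property. A local minimizer is \textbf{spurious} if it is not global.

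\section{Main results}
\subsection{Well-conditioned tasks}
Our first result makes no assumption on how many tasks there are, how diverse they are, or when they are presented.

\begin{theorem}\label{thm:flow}
Let $d$ be even and $\Sigma=I$. Run the flow of any curriculum supported on $\A_*$ from a balanced point at which the singular values of $P$ lie in $[1/2,\sqrt2]$. Then they remain in this interval. If $\det P(0)<0$, then
\[
\cE(\theta(t))\ge\frac1{16}\qquad\text{for all }t\ge0 .
\]
In particular, this bound holds with probability at least $1/2$ when $\theta(0)=(O,O^T)$ with $O$ Haar orthogonal.
\end{theorem}

The proof treats one task at a time, so the curriculum may even be chosen with knowledge of the trajectory. The next result shows that an obstruction is also present in the full parameter space and with finite samples.

\begin{theorem}\label{thm:spurious}
Let $d$ be even and $\Sigma=I$. Let $P_\A$ be any distribution on $\A_*$ that satisfies the centralizer condition. Then $\cR_\infty$ has a spurious local minimizer $\theta$ with $\cE(\theta)\ge1/16$. So does $\cR_{n,N}$, with probability tending to one as $n,N\to\infty$.
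\end{theorem}

Thus no strengthening of the centralizer condition can remove spurious local minima for tasks in $\A_*$.

\subsection{Failure at every initialization scale}
A natural remedy is to initialize near the origin, as in the scalar theory. The linearization of \eqref{eq:flow} at the origin preserves pairs of positive semidefinite matrices. It therefore has a leading eigenvector in the cone that contains the target $(I,\Sigma^{-1})$. Nevertheless, the remedy can fail.

\begin{theorem}\label{thm:scales}
There is an absolute constant $\sigma\in(0,1/4]$ with the following property. Let $d\ge4$ and $\Sigma=\diag(\frac75,\frac15,\sigma,\dots,\sigma)$. Say that a trajectory \textbf{fails} if $\cE(\theta(t))\ge\sigma/64$ for all large $t$. There is a task distribution $P_\A$, whose support contains $\A_*$, such that the gradient flow of $\cR_\infty$ satisfies the following.
\begin{enumerate}
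\item For every $\alpha\in(0,1]$, if the entries of $P(0)$ and $Q(0)$ are independent $\mathcal N(0,\alpha^2)$ variables, then the trajectory fails with probability at least $1-2^{5-d}$.
\item There is a hyperplane, not containing $(I,I)$, such that for each $\theta_0$ outside it, the trajectory from $\alpha\theta_0$ fails for all sufficiently small $\alpha>0$.
\end{enumerate}
With probability tending to one as $n,N\to\infty$, both statements also hold for the gradient flow of $\cR_{n,N}$.
\end{theorem}

The distribution does not depend on $\alpha$, and by item 2 the success probability tends to zero as $\alpha\to0$. Every test task belongs to the support of $P_\A$, and the empirical risk minimizer generalizes to all of them. The condition number of $\Sigma$ is an absolute constant. Some pre-training tasks in the construction are ill-conditioned, and we do not quantify their condition numbers or the mass given to $\A_*$.

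\section{Application to random matrices}
Let $\Sigma=I$. We call $P_\A$ an \textbf{invariant ensemble} if it is invariant under orthogonal conjugation and is not supported on scalar matrices. We define its effective rank by
\[
r=\frac{\E(\Tr B)^2}{\E\Tr(B^2)},\qquad\text{and set}\qquad r_d=\frac{d-1}{2}+\frac1d .
\]

\begin{theorem}\label{thm:threshold}
Let $P_\A$ be an invariant ensemble.
\begin{enumerate}
\item Suppose that $d$ is even and $r>r_d$. There is $\rho\in(0,1)$ such that, for every symmetric orthogonal $J$ with trace zero, $(\rho J,\rho J)$ is a spurious local minimizer of $\cR_\infty$. Its uniform error is at least $1/16$.
\item Suppose that $d\ge8$ and $r<r_d$. Then the only critical points of $\cR_\infty$ with positive semidefinite Hessian are the global minimizers $(tI,t^{-1}I)$. Gradient flow converges to one of them from almost every initial point, and from almost every balanced initial point.
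\end{enumerate}
\end{theorem}

Item 2 limits how far Theorems \ref{thm:flow} and \ref{thm:spurious} can be extended. Let $A$ have Haar eigenvectors, $\lfloor d/(\kappa+1)\rfloor$ eigenvalues equal to $1$, and all other eigenvalues equal to $\kappa$. Then $r/d\to4\kappa/(\kappa+1)^2$ as $d\to\infty$, and this limit is below $1/2$ when $\kappa>3+2\sqrt2\approx5.83$. Both theorems therefore become false for large $d$ if pre-training tasks may have spectrum in $[1,6]$.

The benchmark ensemble with $d=10$ has $r=1+18\log^22\approx9.65$, whereas $r_{10}=4.6$. For this ensemble, the failure in Theorem \ref{thm:flow} persists for the empirical risk, although its flow does not preserve balancedness.

\begin{corollary}\label{cor:benchmark}
Let $d\ge10$ be even and let $P_\A$ be an invariant ensemble on $\A_*$. With probability tending to one as $n,N\to\infty$, the following holds. For every orthogonal $O$ with $\det O=-1$, the gradient flow of $\cR_{n,N}$ from $(O,O^T)$ satisfies $\cE(\theta(t))\ge1/16$ for all $t\ge0$.
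\end{corollary}

\section{Proofs of main results}
Three general lemmas on gradient flows are deferred to the appendix. We begin by converting information about signs into lower bounds on the uniform error.

\begin{lemma}\label{lem:sign}
\begin{enumerate}
\item If $\Sigma=I$ and $P$ has real eigenvalues of both signs, then $\cE(\theta)\ge1/16$. This applies whenever $d$ is even and $\det P<0$.
\item If $\Sigma$ is diagonal with $\Sigma_{jj}=\Sigma_{ll}=\sigma$ for some $j\neq l$, and if $P_{jj}Q_{ll}<0$ and $P_{ll}Q_{jj}<0$, then $\cE(\theta)\ge\sigma/64$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L(X)=PX\Sigma Q-X$. If $X$ is symmetric and $\|X\|_\op\le1$, then the matrices $B_\pm=(3I\pm X)/4$ have inverses in $\A_*$, and $X=2(B_+-B_-)$. Hence $\|L(X)\Sigma^{1/2}\|\le4\sqrt{\cE(\theta)}$.

For item 1, choose a real eigenvalue $\mu$ of $P$ with $\mu Q_{11}\le0$, a corresponding unit left eigenvector $u$, and a symmetric orthogonal $X$ with $Xu=e_1$. Then $u^TL(X)e_1=\mu Q_{11}-1\le-1$, which gives the bound. If $d$ is even and $\det P<0$, then $\det(tI-P)$ is negative at $t=0$ and positive for large $|t|$. So it has roots of both signs.

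For item 2, let $X=e_je_l^T+e_le_j^T$. We have
\begin{align*}
L(X)_{jl}&<\sigma P_{jl}Q_{jl}-1,& L(X)_{lj}&<\sigma P_{lj}Q_{lj}-1,\\
L(e_le_l^T)_{jj}&=\sigma P_{jl}Q_{lj},& L(e_je_j^T)_{ll}&=\sigma P_{lj}Q_{jl}.
\end{align*}
If all four entries had modulus below $1/2$, then $\sigma^2P_{jl}Q_{jl}P_{lj}Q_{lj}$ would be both larger and smaller than $1/4$. Hence $4\sqrt{\cE(\theta)}\ge\sqrt\sigma/2$.
\end{proof}

\subsection{Well-conditioned tasks}
\begin{proof}[Proof of Theorem \ref{thm:flow}]
The trajectory stays balanced, and $\dot P$ is an average of the matrices $V_B=(B-PBP^T)PB$. Since $V_B$ is quadratic in $B$, we may rescale time and assume that $I\preceq B\preceq2I$.

Let $Pv=su$ and $P^Tu=sv$, where $u,v$ are unit vectors and $s>0$. Write $Bv=bv+\xi$ and $Bu=b'u+\eta$, with $\xi\perp v$ and $\eta\perp u$. Then $b,b'\in[1,2]$, and $(B-I)(2I-B)\succeq0$ gives
\begin{equation}\label{eq:disc}
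|\xi|^2\le(b-1)(2-b)\le b^2/8,\qquad |\eta|^2\le(b'-1)(2-b').
\end{equation}
Because $PBv=sbu+P\xi$ and $P\xi\perp u$,
\begin{equation}\label{eq:sdot}
u^TV_Bv=\langle Bu,PBv\rangle-s|PBv|^2=sbb'-s^3b^2+\langle\eta,P\xi\rangle-s|P\xi|^2 .
\end{equation}

Suppose first that $s\ge\sqrt2$. The last two terms of \eqref{eq:sdot} sum to at most $|\eta|^2/(4s)$, so
\[
u^TV_Bv\le s\big(b(b'-2b)+|\eta|^2/8\big)\le s\big(b'-2+(2-b')/8\big)\le0 .
\]

Suppose next that $s=1/2$ and $\|P\|_\op\le\sqrt2$. Then $|P\xi|\le\sqrt2|\xi|\le b/2$. By \eqref{eq:disc} we have $(b'-\frac32)^2+|\eta|^2\le\frac14$, and so $b'-|\eta|\ge(3-\sqrt2)/2$. Therefore
\begin{equation}\label{eq:lower}
\begin{aligned}
u^TV_Bv&\ge\frac b2(b'-|\eta|)-\frac{b^2}8-(b-1)(2-b)\\
&\ge\frac78b^2-\frac{9+\sqrt2}{4}b+2\ \ge\ 2-\frac{(9+\sqrt2)^2}{56}\ >\ 0.06 .
\end{aligned}
\end{equation}
By uniform continuity, \eqref{eq:sdot} remains positive for $s$ in a neighborhood of $1/2$.

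The extreme singular values of $P(t)$ are locally Lipschitz. They bound $|P(t)v|$ from above and below for each fixed unit vector $v$. So at almost every time when an extreme singular value is positive, its derivative is $u^T\dot Pv$ for a corresponding singular pair. The first estimate shows that the largest singular value never exceeds $\sqrt2$. The second then shows that the smallest never falls below $1/2$. Thus $\det P$ keeps its sign, and Lemma \ref{lem:sign} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spurious}]
Let $\bar B=\E B$, let $\beta$ be its smallest eigenvalue, and let $v$ be a corresponding unit eigenvector. Define
\[
\mathcal K=\{(P,Q):\ \|P\|=\|Q\|,\ \det P\le0,\ \cR_\infty(P,Q)\le0.97\beta^2\}.
\]

We first find a point of $\mathcal K$ at which the last inequality is strict. Write $Bv=bv+\xi$ with $\xi\perp v$. Since $B^2\preceq\frac32B-\frac12I$, we have
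\[
\E b^2+\E|\xi|^2\le\tfrac32\beta-\tfrac12\le\tfrac98\beta^2,\qquad \E b^2\ge\beta^2 .
\]
At $P=Q=I-\frac95vv^T$ we have $\det P<0$ and
\[
\cR_\infty=0.1296\,\E b^2+6.48\,\E|\xi|^2\le(0.1296+0.81)\beta^2<0.94\beta^2 .
\]

Next we show that $\mathcal K$ is compact. On $\mathcal K$, Jensen's inequality gives $\|P\bar BQ-\bar B\|^2\le0.97\beta^2$. So $P\bar BQ$ has a uniformly bounded inverse, and in particular $\det P<0$. The linear maps $B\mapsto PBQ$ are bounded in $L^2(P_\A)$, hence uniformly bounded on the unit ball of the span of the possible values of $B$. It follows that
\[
P(B\bar B^{-1})P^{-1}=(PBQ)(P\bar BQ)^{-1}
\]
is bounded on $\mathcal K$ for every task in the support. The same then holds for $PXP^{-1}$, for each $X$ in the unital algebra generated by the matrices $B\bar B^{-1}$.

A matrix that commutes with this algebra commutes with every $B_1B_2^{-1}=(A_2A_1^{-1})^T$, so it is scalar. The algebra is conjugate to the one generated by the symmetric matrices $\bar B^{-1/2}B\bar B^{-1/2}$. By the double commutant theorem, it is all of $\R^{d\times d}$. Taking $X=e_ie_j^T$ shows that $\|P\|\|P^{-1}\|$ is bounded on $\mathcal K$. Since $Q=\bar B^{-1}P^{-1}(P\bar BQ)$, so is $\|P\|\|Q\|$. The closed set $\mathcal K$ is therefore compact.

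Let $\theta$ minimize $\cR_\infty$ on $\mathcal K$. Both inequalities that define $\mathcal K$ are strict at $\theta$. Every nearby point can be moved into $\mathcal K$ by a rescaling $(P,Q)\mapsto(tP,Q/t)$, which leaves the risk unchanged. So $\theta$ is a local minimizer. Lemma \ref{lem:sign} gives $\cE\ge1/16$ on $\mathcal K$, while $\cE=0$ at the zeros of $\cR_\infty$. Hence $\min_{\mathcal K}\cR_\infty>0$ and $\theta$ is spurious. By \eqref{eq:coef}, $\cR_{n,N}$ converges uniformly on $\mathcal K\cup\{(I,I)\}$ in probability. The same argument therefore applies to its minimizer on $\mathcal K$.
\end{proof}

\subsection{Invariant ensembles}
By orthogonal invariance and symmetry,
\[
\E[B_{ij}B_{kl}]=\E[B_{12}^2]\,(a\,\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\qquad a=\frac{\E[B_{11}B_{22}]}{\E[B_{12}^2]}>0 .
\]
Put $c=a+1$, $F=d(c+d)$ and $\lambda=c/(c+d)$. The effective rank is $r=(ad+2)/(a+d+1)$. It increases with $a$, and it equals $r_d$ exactly when $c=d$, that is, when $\lambda=1/2$. With $R=Q^T$, the normalized risk $f=\cR_\infty/\E[B_{12}^2]$ is
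\begin{equation}\label{eq:inv}
f=c\|PR^T\|^2+\|P\|^2\|R\|^2-2a\langle P,R\rangle-2\Tr(PR)-2\Tr P\Tr R+F .
\end{equation}
It is symmetric in $P$ and $R$, and
\begin{equation}\label{eq:grad}
\tfrac12\nabla_Pf=cPR^TR+\|R\|^2P-aR-R^T-(\Tr R)I .
\end{equation}

For random matrices, write $\langle X,X'\rangle_*=\E\langle X,X'\rangle/\E\|B\|^2$. With $Y=PBQ$ we have $f/F=\|Y-B\|_*^2$. When $\|P\|^2=\|R\|^2=S$, we also write
\[
h=\frac Sd,\qquad \mu=\frac{\Tr P+\Tr R}{2d},\qquad g=\langle Y,B\rangle_*,\qquad g'=\langle PB,BQ\rangle_*,\qquad \nu=\|PR^T\|_\op .
\]

\begin{lemma}\label{lem:inv}
Suppose that $\|P\|=\|R\|$, and let $\Delta=P-R$.
\begin{enumerate}
\item $\mu^2\le h$ and $\max(g,g')\le\lambda h+(1-\lambda)\mu^2\le h$.
\item If $\Delta=0$, then $\|Y\|_*^2\ge h^2$.
\item $\frac12\langle\nabla_Pf-\nabla_Rf,\Delta\rangle\ge\big(S-2-c(\nu-1)\big)\|\Delta\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
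We have $Fg=a\langle P,R\rangle+\Tr(PR)+\Tr P\Tr R$ and $Fg'=a\Tr(PR)+\langle P,R\rangle+\Tr P\Tr R$. Both are at most $cS+d^2\mu^2$, and $\mu^2\le h$ by Cauchy--Schwarz. This proves item 1. For item 2, note that $F\|Y\|_*^2=c\|PP^T\|^2+S^2\ge(c/d+1)S^2=Fh^2$.

For item 3, let $W=PR^T$, so that $\Delta R^T-P\Delta^T=W-W^T-\Delta\Delta^T$. By \eqref{eq:grad}, the left side equals
\[
c\langle W,W-W^T-\Delta\Delta^T\rangle+(S+a)\|\Delta\|^2+\Tr(\Delta^2)+(\Tr\Delta)^2 .
\]
Now use $\langle W,W-W^T\rangle\ge0$, $\langle W,\Delta\Delta^T\rangle\le\nu\|\Delta\|^2$ and $\Tr(\Delta^2)\ge-\|\Delta\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\textit{Item 1.} Here $c>d$. By invariance we may take $J=\diag(I_{d/2},-I_{d/2})$. Let $\rho^2=\lambda$. Then $P=R=\rho J$ is a critical point by \eqref{eq:grad}, and $f=(1-\lambda^2)F>0$ there. The second-order term of $f(\rho J+U,\rho J+V)$ is
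\[
c\|U\|^2+c\|V\|^2+2\langle U,KV\rangle,
\]
where $K$ is the self-adjoint map
\[
KV=c\lambda(V+JV^TJ)-aV-V^T-(\Tr V)I+2\lambda\langle J,V\rangle J .
\]
In terms of the two blocks of $J$, its spectral decomposition is as follows.
\begin{center}
\begin{tabular}{ll}
subspace & eigenvalue\\ \hline
multiples of $I$ & $2c\lambda-c-d$\\
multiples of $J$ & $c$\\
symmetric block-diagonal, orthogonal to $I$ and $J$ & $2c\lambda-c$\\
skew block-diagonal & $2-c$\\
symmetric block-off-diagonal & $-c$\\
skew block-off-diagonal & $2c\lambda+2-c$
\end{tabular}
\end{center}
The first eigenvalue exceeds $-c$ because $(2c+d)(c-d)>0$. The last is below $c$ because $cd>c+d$. So all eigenvalues lie in $(-c,c)$, except those in the second and fifth rows. The Hessian is therefore positive semidefinite. Its kernel is spanned by $(J,-J)$ and by the pairs $(V,V)$ with $V$ symmetric and block-off-diagonal.

This kernel is the tangent space to the orbit of the critical point under rescaling and orthogonal conjugation, both of which preserve $f$. These symmetries move every nearby point into the normal space of the orbit, where the Hessian is positive definite. Hence the point is a local minimizer. Lemma \ref{lem:sign} bounds its uniform error.

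\medskip\noindent\textit{Item 2.} Here $\lambda<1/2$. Let $(P,Q)$ be a critical point with positive semidefinite Hessian. For all matrices $U,V$,
\begin{equation}\label{eq:soc}
\langle Y-B,\,UBQ+PBV\rangle_*=0,\qquad \|UBQ+PBV\|_*^2+2\langle Y-B,\,UBV\rangle_*\ge0 .
\end{equation}
If $P=0$, the second condition fails for $(U,V)=(\varepsilon I,I)$ with $\varepsilon>0$ small. Similarly $Q\neq0$. We may thus rescale so that $\|P\|=\|Q\|$.

The first condition shows that $Y-B$ is orthogonal to $Y$, $PB$ and $BQ$. Hence $g=\|Y\|_*^2\in(0,1]$ and $\langle Y,PB+BQ\rangle_*=2\mu$. Also $\|PB\|_*^2=\|BQ\|_*^2=h$. Taking $U=I-(\mu/g)P$ and $V=I-(\mu/g)Q$ in the second condition gives
\begin{equation}\label{eq:key}
h+g+g'-\frac{2\mu^2}{g}\ge1 .
\end{equation}
Put $G=(h+\mu^2)/2$. Lemma \ref{lem:inv} gives $g,g'\le G$. Since $g\le1$, inequality \eqref{eq:key} implies $h\ge1/2$.

We next show that $P=R$. Let $W=PR^T$. Multiplying \eqref{eq:grad} on the right by $P^T$ gives
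\[
cWW^T-aW^T=(R^T+(\Tr R)I)P^T-SPP^T .
\]
Evaluating both quadratic forms at a top unit eigenvector $u$ of $WW^T$, we obtain
\[
c\nu^2-a\nu\le\frac{|(R+(\Tr R)I)u|^2}{4S}\le\frac{d+3}4 .
\]
The last step holds because, for every unit vector $w$, we have $w^T(R+(\Tr R)I)u=\langle R,\,wu^T+(w^Tu)I\rangle$ and $\|wu^T+(w^Tu)I\|^2\le d+3$. Since $c\nu^2-a\nu=c\nu(\nu-1)+\nu$, it follows that $c(\nu-1)\le(d-1)/4$. Item 3 of Lemma \ref{lem:inv} and $S\ge d/2$ now give $0\ge\frac{d-7}{4}\|\Delta\|^2$. So $P=R$.

By Lemma \ref{lem:inv} we now have $h^2\le g\le h$, and so $h\in[1/2,1]$. Suppose that $\mu^2<h$. Then $g<G$, because $\lambda<1/2$. Substituting $\mu^2=2G-h$ into \eqref{eq:key} yields
\[
1\le h+g+G-\frac{4G-2h}{g}<h+2g-4+\frac{2h}g .
\]
On the other hand, convexity in $g\in[h^2,h]$ gives
\[
h+2g+\frac{2h}{g}\le\max\Big\{h+2h^2+\frac2h,\ 3h+2\Big\}\le5 .
\]
The last bound uses that $h+2h^2+2/h$ is convex and equals $5$ at both $h=1/2$ and $h=1$. This is a contradiction. Hence $\mu^2=h$, which forces $P=R=\mu I$. The identity $g=\|Y\|_*^2$ then gives $\mu^2=1$.

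Trajectories are bounded, because $\|P\|^2-\|Q\|^2$ is conserved (Lemma \ref{lem:growth}) and $\|P\|\|Q\|$ is bounded on sublevel sets of \eqref{eq:inv}. Lemma \ref{lem:avoid} gives convergence to a global minimizer from almost every point. It also applies within the balanced subspace. Indeed, the gradient is tangent to this subspace, the direction used for \eqref{eq:key} is balanced at balanced points, and $(I,I)$ is a direction of negative curvature at the origin.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:benchmark}]
On $\A_*$ we have $\Tr B^2\le\frac32\Tr B-\frac d2\le\frac9{8d}(\Tr B)^2$. Thus $r\ge8d/9$, which gives $c\ge8d+7$. By \eqref{eq:inv}, the initial value of $f$ is at most $2d(d+2)$, and this is strictly below $F/4$. Define $L\in(1,\sqrt2)$ by $c(L^2-1)=(d+1)/4$. For small $\eta>0$, consider the compact set
\[
\mathcal U=\{\|P\|=\|R\|,\quad s_{\min}(P)\ge\tfrac12,\quad s_{\max}(P)\le L,\quad \|P-R\|\le\eta\},
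\]
where $s_{\min}$ and $s_{\max}$ are the extreme singular values.

Let $\omega$ be the coefficient distance between $\cR_{n,N}/\E[B_{12}^2]$ and $f$, and rescale time by the same factor. The empirical flow preserves $\|P\|=\|R\|$ and decreases the empirical risk. So if $\omega$ is small, then $f\le F/4$ for as long as the trajectory stays in $\mathcal U$. At balanced points, Lemma \ref{lem:inv} gives $f/F=1-2g+\|Y\|_*^2\ge(1-h)^2$. Hence $S\ge d/2-O(\eta)$ along this part of the trajectory.

We check that the trajectory cannot reach any of the three faces of $\mathcal U$.
\begin{itemize}
\item Near $s_{\min}=1/2$, inequality \eqref{eq:lower} bounds $\dot s_{\min}$ below by a positive constant, up to an error $O(\eta+\omega)$.
\item At $s_{\max}=L$, equation \eqref{eq:grad} bounds $\dot s_{\max}$ above by
\[
-cL(L^2-1)-SL+\sqrt{dS}+O(\eta+\omega)\le-\tfrac14+O(\eta+\omega),
\]
and the bound stays negative nearby.
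\item In $\mathcal U$ we have $\nu\le L^2+O(\eta)$. Item 3 of Lemma \ref{lem:inv} therefore gives
\[
\frac12\frac{d}{dt}\|\Delta\|^2\le-\Big(\frac{d-9}{4}-O(\eta)\Big)\|\Delta\|^2+O(\omega)\|\Delta\| .
\]
\end{itemize}
Choose $\eta$ small, and then require $\omega$ to be much smaller than $\eta$. By \eqref{eq:coef}, this holds with probability tending to one. The trajectory then stays in $\mathcal U$, so $\det P<0$ at all times, and Lemma \ref{lem:sign} applies.
\end{proof}

\subsection{Failure at every initialization scale}
We start from a risk in which the signs of $P_{33},\dots,P_{dd}$ are irrelevant. One further block of parameters grows faster than all the others, and its part of $Q$ loses positivity as it grows. Rare tasks couple this block to the remaining coordinates. They make the distribution diverse, but they also push consecutive diagonal entries of $P$ in opposite directions.

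Call a polynomial \textbf{admissible} if it has the form $\|\Lambda(P\otimes Q)-y\|^2$, where $\Lambda$ is a linear map into a Hilbert space. All our risks are admissible. We measure distances between such polynomials by a fixed norm on their coefficients. Constants below may depend on $d$ unless stated otherwise.

\paragraph{The decoupled risk}
Let $u=(e_1+e_2)/\sqrt2$ and $v=\Sigma u$. Both are unit vectors. Set
\[
f_0=\ell_{uu^T}+\sum_{j=3}^dh_j,\qquad h_j=\frac{1}{2\sigma^2}\ell_{e_je_j^T}.
\]
The pairs $(p,q)=(Pu,Q^Tv)$ and $\theta_j=(p_j,q_j)=(Pe_j,Q^Te_j)$ are mutually orthogonal blocks of coordinates. In these coordinates,
\[
\ell_{uu^T}=|p|^2q^T\Sigma q-2(p^Tu)(q^Tv)+\frac45,\qquad h_j=\frac12|p_j|^2q_j^T\Sigma q_j-P_{jj}Q_{jj}+\frac1{2\sigma}.
\]
The linearized flow of $f_0$ at the origin has the simple top eigenvalue $1$, with unit eigenvector $w=(uu^T,vv^T)/\sqrt2$. Its restriction $H_j$ to block $j$ has the simple top eigenvalue $1/2$, with unit eigenvector $w_j=(e_je_j^T,e_je_j^T)/\sqrt2$.

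Let $\gamma(t)=e^tw+O(e^{3t})$ be the trajectory of $f_0$ given by Lemma \ref{lem:escape}. It lies in the invariant subspace
\[
P=\pi uu^T,\qquad Q=vq^T,\qquad q=v_1\phi_1e_1+v_2\phi_2e_2,
\]
on which the flow is
\[
\dot\pi=v_1^2\phi_1+v_2^2\phi_2-(q^T\Sigma q)\pi,\qquad \dot\phi_k=\pi-\Sigma_{kk}\pi^2\phi_k .
\]
These equations do not involve $\sigma$ or $d$. The three variables are positive near $t=-\infty$, and the equations keep them positive. Moreover,
\[
\phi_k(t)=\int_{-\infty}^t\pi(s)\exp\Big(-\Sigma_{kk}\int_s^t\pi^2\Big)\,ds ,
\]
so $\phi_1<\phi_2$ at all times. Put $\bar\pi=\int_\R e^{-t/2}\pi\,dt$ and $\bar q=\int_\R e^{-t/2}q\,dt$. These integrals converge by Lemma \ref{lem:growth}, and $\bar q$ is not parallel to $v$. We can therefore fix an absolute constant $\sigma\in(0,1/4]$ so small that the quadratic form
\[
\Psi(z)=(z^T\Sigma v)(z^T\Sigma\bar q)+\sigma^2\bar\pi\,(z^Tu)^2
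\]
is indefinite on $\operatorname{span}(e_1,e_2)$.

\paragraph{The coupling}
Let $\cR^{\mathrm b}_\infty$ be the long-prompt risk of the benchmark ensemble with covariance $\Sigma$. For vectors $z_j\in\operatorname{span}(e_1,e_2)$, define
\[
f_1=\cR_\infty^{\mathrm b}+\sum_{j=3}^d\ell_{(z_j+e_j)(z_j+e_j)^T},\qquad G=-\tfrac12\nabla f_1 .
\]
Along $\gamma$ we have $e_j^TP=0$ and $Qe_j=0$ for $j\ge3$. So \eqref{eq:flow} gives, for every symmetric $B$,
\[
\big\langle-\tfrac12\nabla\ell_B(\gamma(t)),w_j\big\rangle=\tfrac1{\sqrt2}\,(Be_j)^T\big(\Sigma Q\Sigma+\sigma^2P\big)(Be_j).
\]
Thus $\int e^{-t/2}\langle G(\gamma(t)),w_j\rangle\,dt$ equals $\Psi(z_j)/\sqrt2$ plus a benchmark term that does not depend on $z_3,\dots,z_d$. An indefinite form takes every real value. We may therefore choose the $z_j$ so that
\begin{equation}\label{eq:push}
\int_\R e^{-t/2}\langle G(\gamma(t)),w_j\rangle\,dt=(-1)^j,\qquad j=3,\dots,d .
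\end{equation}

\begin{proposition}\label{prop:scales}
For all sufficiently small $\varepsilon>0$, the flow of every admissible $f$ within distance $\varepsilon^2$ of $f_0+\varepsilon f_1$ satisfies items 1 and 2 of Theorem \ref{thm:scales}.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:scales}]
Fix such an $\varepsilon$. The polynomial $f_0+\varepsilon f_1$ is a positive combination of $\cR^{\mathrm b}_\infty$ and finitely many $\ell_B$ with $B\succeq0$. Replace each of these $B$ by $B+\delta I$, where $\delta>0$ is so small that the polynomial moves by less than $\varepsilon^2/2$. Dividing by the sum of the weights only rescales time. The result is the risk $\cR_\infty$ of a mixture of the benchmark ensemble and point masses at the matrices $(B+\delta I)^{-1}$. Proposition \ref{prop:scales} applies to this risk. By \eqref{eq:coef}, it also applies to $\cR_{n,N}$ with probability tending to one.
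\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scales}]
\textit{Step 1: a trapping region.}
The quartic terms of \eqref{eq:inv}, with $Q$ replaced by $\Sigma Q\Sigma^{1/2}$, show that $f_1\ge c_0\|P\|^2\|Q\|^2-C$ for some $c_0>0$. Hence, for small $\varepsilon$,
\[
f\ge f_0+\varepsilon f_1-C\varepsilon^2(1+\|P\|^2\|Q\|^2)\ge f_0-C'\varepsilon
\]
everywhere. If $P_{jj}Q_{jj}\le0$ for some $j\ge3$, then $f_0\ge1/(2\sigma)\ge2$. So $P_{jj}Q_{jj}>0$ for all $j\ge3$ on the set $\{f<1\}$. It follows that
\[
\mathcal T_f=\{\theta:\ f(\theta)<1\text{ and }P_{33},\dots,P_{dd}\text{ do not all have the same sign}\}
\]
is open, invariant under the forward flow, and symmetric under $\theta\mapsto-\theta$. By item 2 of Lemma \ref{lem:sign}, any trajectory that enters $\mathcal T_f$ fails.

Now take any sequences $\varepsilon_i\to0$ and $\alpha_i\in(0,1]$, and admissible $f^i$ within distance $\varepsilon_i^2$ of $f_0+\varepsilon_if_1$. Start the flow of $f^i$ at $\alpha_ig$, where $g$ is a standard Gaussian vector in $\R^{2d^2}$. For item 1 it suffices to prove that, along a subsequence,
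\begin{equation}\label{eq:goal}
\liminf_i\ \mathbb P(\text{the trajectory enters }\mathcal T_{f^i})\ge1-2^{4-d}.
\end{equation}
We may assume that $\alpha_i\to\alpha\in[0,1]$.

\medskip\noindent\textit{Step 2: the case $\alpha>0$.}
Under the flow of $f_0$, the blocks evolve independently. By Lemma \ref{lem:growth}, $\ell_{uu^T}$ decreases to a limit of at most $4/5$.

Trajectories of $h_j$ are bounded, since $|p_j|^2-|q_j|^2$ is conserved and $|p_j||q_j|$ is bounded on sublevel sets. A critical point of $h_j$ satisfies $(q_j^T\Sigma q_j)p_j=Q_{jj}e_j$ and $|p_j|^2\Sigma q_j=P_{jj}e_j$. If $p_j$ and $q_j$ are both nonzero, these equations give $h_j=0$. If $p_j=0$, then $(\eta e_j,e_j)$ is a direction of negative curvature for small $\eta>0$. The case $q_j=0$ is similar. By Lemma \ref{lem:avoid}, $h_j\to0$ almost surely.

Thus the trajectory of $f_0$ from $\alpha g$ almost surely enters $\{f_0<1\}$. The final sign of $P_{jj}$ is an odd function of the initial value of block $j$. These signs are therefore independent and uniform, and they all agree with probability $2^{3-d}$. Continuous dependence on finite time intervals and Fatou's lemma give \eqref{eq:goal}.

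\medskip\noindent\textit{Step 3: the fast block when $\alpha=0$.}
Fix $g$; constants may now depend on it. Let $H^i$ be the linearization of the flow of $f^i$ at the origin, and let $\lambda_i\to1$ be its top eigenvalue. Put $t_i=\lambda_i^{-1}\log(1/\alpha_i)$, and shift time so that the trajectory satisfies $\theta^i(-t_i)=\alpha_ig$. Lemma \ref{lem:growth} gives
\begin{equation}\label{eq:bounds}
|\theta^i(t)|\le|g|e^{\lambda_it}\quad(t\ge-t_i),\qquad |\theta^i(t)|^2\le C(1+t)\quad(t\ge0).
\end{equation}
The top eigenvalue of $H^i$ is uniformly separated from the others. So $\alpha_ie^{H^i(t+t_i)}g\to\zeta e^tw$, where $\zeta=\langle g,w\rangle$ is almost surely nonzero. By Duhamel's formula and Lemma \ref{lem:escape},
\begin{equation}\label{eq:fast}
\theta^i(t)\to\sgn(\zeta)\,\gamma(t+\log|\zeta|)\qquad\text{for every }t .
\end{equation}

\medskip\noindent\textit{Step 4: the slow blocks when $\alpha=0$.}
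Write $-\frac12\nabla f^i=-\frac12\nabla f_0+\varepsilon_iG^i$. Then $G^i\to G$ coefficientwise, and $|G^i(\theta)|\le C(|\theta|+|\theta|^3)$. By \eqref{eq:bounds}, for large $i$ the functions $e^{-t/2}|G^i(\theta^i(t))|$ are dominated by one integrable function on $\R$. Set
\[
\rho_i=\alpha_ie^{t_i/2}+\varepsilon_i\to0,\qquad \tau_i=2\log(1/\rho_i).
\]
These quantities do not depend on $g$. Pass to a subsequence along which $\varepsilon_i/\rho_i\to\beta\in[0,1]$.

In block $j$ we have $\frac d{dt}|\theta_j^i|\le\frac12|\theta^i_j|+\varepsilon_i|G^i(\theta^i)|$, and hence $|\theta_j^i(\tau_i+t)|\le Ce^{t/2}$. Duhamel's formula expresses $\theta^i_j(\tau_i+t)$ as the integral of the cubic part of $-\frac12\nabla h_j$ against the semigroup of $H_j$, plus
\[
\chi_i(t)=\alpha_ie^{H_j(t+\tau_i+t_i)}g_j+\varepsilon_i\int_{-t_i}^{\tau_i+t}e^{H_j(t+\tau_i-s)}G^i_j(\theta^i(s))\,ds .
\]
Here $g_j$ and $G_j^i$ denote the components in block $j$. For $s\ge0$, the operators $e^{-s/2}e^{H_js}$ are contractions, and they converge as $s\to\infty$ to the projection onto $w_j$. Dominated convergence, \eqref{eq:fast}, \eqref{eq:push} and the oddness of $G$ give $\chi_i(t)\to\zeta_je^{t/2}w_j$, where
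\begin{equation}\label{eq:zeta}
\zeta_j=(1-\beta)\langle g,w_j\rangle+\beta(-1)^j\sgn(\zeta)|\zeta|^{1/2}.
\end{equation}
Almost surely every $\zeta_j$ is nonzero. By Lemma \ref{lem:escape}, $\theta_j^i(\tau_i+t)$ converges to a trajectory of $h_j$ on the invariant line $p_j=q_j=ye_j$, with $\sgn y=\sgn\zeta_j$. On this line $\dot y=\frac12y(1-\sigma y^2)$, so $h_j\to0$ along the limiting trajectory. We can thus fix $T$ such that, at time $\tau_i+T$ and for all large $i$, we have $\sum_jh_j<1/10$ and $\sgn P_{jj}=\sgn\zeta_j$ for every $j\ge3$.

It remains to bound the rest of the risk at that time. Since the blocks are orthogonal,
\[
\frac{d}{dt}\ell_{uu^T}=-\frac12|\nabla\ell_{uu^T}|^2+\varepsilon_i\langle\nabla\ell_{uu^T},G^i\rangle\le\frac12\varepsilon_i^2|G^i|^2 .
\]
We have $\tau_i\le2\log(1/\varepsilon_i)$. So \eqref{eq:bounds} gives $\ell_{uu^T}\le4/5+o(1)$ and $f^i-f_0=o(1)$ at time $\tau_i+T$. Hence $f^i<1$ at that time for large $i$. Unless all $\zeta_j$ have the same sign, the trajectory has entered $\mathcal T_{f^i}$.

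Given $\zeta$, the variables \eqref{eq:zeta} are independent, and $\zeta_{j+1}$ has the law of $-\zeta_j$. Two consecutive variables are therefore both positive with probability at most $1/4$, and likewise both negative. All signs agree with probability at most $2\cdot4^{-\lfloor(d-2)/2\rfloor}\le2^{4-d}$. Fatou's lemma gives \eqref{eq:goal}, and item 1 follows.

\medskip\noindent\textit{Step 5: item 2.}
Let $w^i\to w$ be the top unit eigenvectors of $H^i$. Let $\gamma^i$ be the trajectory of $f^i$ that leaves the origin along $w^i$, as in Lemma \ref{lem:escape}. It satisfies \eqref{eq:bounds} on all of $\R$, with $1$ in place of $|g|$. Steps 3 and 4 apply to it with $t_i=\infty$, $\zeta=1$ and $\rho_i=\varepsilon_i$, and with the first term of $\chi_i$ absent. They give $\zeta_j=(-1)^j$. So $\gamma^i$ enters $\mathcal T_{f^i}$ for all large $i$.

Fix such an $i$, and let $\langle\theta_0,w^i\rangle\ne0$. By Lemma \ref{lem:escape}, the trajectories of $f^i$ from $\alpha\theta_0$ converge after a time shift to $\gamma^i$ or $-\gamma^i$ as $\alpha\to0$. They therefore enter the open symmetric set $\mathcal T_{f^i}$ for all small $\alpha$. Finally, $\langle(I,I),w^i\rangle\to\sqrt2$, so the hyperplane orthogonal to $w^i$ does not contain $(I,I)$ for large $i$.
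\end{proof}

\section{Conclusion}
Task diversity makes the global minimizers of a linear transformer generalize, but it does not make gradient flow find them. We proved this for all distributions of well-conditioned symmetric tasks in even dimension, and for one distribution uniformly over initialization scales in $(0,1]$. For rotation-invariant tasks in even dimension $d\ge8$, we found the exact effective rank at which spurious local minima appear.

Some questions remain open. First, the largest spectral interval $[1,\kappa]$ for which Theorems \ref{thm:flow} and \ref{thm:spurious} hold satisfies $2\le\kappa\le3+2\sqrt2$, and we have not determined it. Second, Theorem \ref{thm:scales} uses anisotropic covariates. We do not know whether vanishing initialization always succeeds for diverse positive definite tasks when $\Sigma=I$. Finally, our results concern the single-head parameterization of \cite{clxz}, and larger architectures may behave differently.

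\appendix
\section{Auxiliary lemmas}
The flow of an admissible polynomial $f$ has the form $\dot\theta=H\theta+\Gamma(\theta)$, where $H$ is symmetric and $\Gamma$ is a homogeneous cubic map. Since the quartic part of $f$ is nonnegative, $\langle\theta,\Gamma(\theta)\rangle\le0$.

\begin{lemma}\label{lem:growth}
Along the flow of an admissible $f$, the quantity $\|P\|^2-\|Q\|^2$ is constant, and
\[
\frac{d}{dt}|\theta|^2\le\min\big\{2\lambda_{\max}(H)|\theta|^2,\ f(0),\ 2f(0)-2f(\theta)\big\}.
\]
In particular, trajectories exist for all positive times, and $\lim_{t\to\infty}f(\theta(t))\le f(0)$.
\end{lemma}
\begin{proof}
The conservation law follows by differentiating $f(sP,Q/s)=f(P,Q)$ at $s=1$. The first bound follows from $\langle\theta,\Gamma(\theta)\rangle\le0$. With $Y=\Lambda(P\otimes Q)$, we have $\frac d{dt}|\theta|^2=4\langle Y,y\rangle-4\|Y\|^2$. This is at most $\|y\|^2=f(0)$. It is also at most $4\langle Y,y\rangle-2\|Y\|^2=2f(0)-2f(\theta)$. The last claim holds because $f$ decreases and $|\theta|^2$ stays nonnegative.
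\end{proof}

We quote the next result. Its first assertion is {\L}ojasiewicz's theorem \cite{loj}. The second is the saddle avoidance theorem of \cite{lee}, applied to the time-one map of the flow.

\begin{lemma}\label{lem:avoid}
Let $f$ be a polynomial on a Euclidean space whose forward gradient trajectories are all bounded. Then each trajectory converges to a critical point. For Lebesgue almost every initial point, the Hessian at the limit is positive semidefinite.
\end{lemma}

The last lemma describes escape from the origin. The limit for a fixed vector field appears in \cite{lll}. We need a version that allows a varying field and a forcing term.

\begin{lemma}\label{lem:escape}
Let $\dot\theta=H\theta+\Gamma(\theta)$ be the flow of an admissible polynomial. Suppose that $\lambda=\lambda_{\max}(H)>0$, and let $w$ be a corresponding unit eigenvector.
\begin{enumerate}
\item For each $\zeta\neq0$, the equation
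\[
\gamma_\zeta(t)=\zeta e^{\lambda t}w+\int_{-\infty}^te^{H(t-s)}\Gamma(\gamma_\zeta(s))\,ds
\]
has a unique solution that is $O(e^{\lambda t})$ on $\R$. This solution is a trajectory of the flow and lies in every invariant subspace that contains $w$. It satisfies $|\gamma_\zeta(t)|\le|\zeta|e^{\lambda t}$ and $\gamma_\zeta(t)=\sgn(\zeta)\gamma_1(t+\lambda^{-1}\log|\zeta|)$.
\item Let $H^i\to H$ be symmetric with top eigenvalues $\lambda_i$, and let $\Gamma^i\to\Gamma$ be homogeneous cubic maps. Let $t_i\to\infty$, where $t_i=\infty$ is allowed. Suppose that continuous functions $x_i$ satisfy $|x_i(t)|\le Ce^{\lambda_it}$ and
\[
x_i(t)=\chi_i(t)+\int_{-t_i}^te^{H^i(t-s)}\Gamma^i(x_i(s))\,ds\qquad(t>-t_i),
\]
where $\chi_i(t)\to\zeta e^{\lambda t}w$ for each $t$. Then $x_i(t)\to\gamma_\zeta(t)$ for each $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the setting of item 2, the function $D(t)=e^{-\lambda t}\limsup_{i,i'}|x_i(t)-x_{i'}(t)|$ is bounded. The integrands are bounded by $C'e^{\lambda_it+2\lambda_is}$, so for fixed $t$ they are dominated on $(-\infty,t]$. The reverse Fatou lemma gives
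\[
D(t)\le C''\int_{-\infty}^te^{2\lambda s}D(s)\,ds .
\]
By Gronwall's inequality, $D=0$. Thus $x_i$ converges pointwise. By dominated convergence, the limit solves the equation in item 1. The same inequality, applied to the difference of two solutions, proves uniqueness.

For existence, take $x_i$ to be the trajectory with $x_i(-i)=\zeta e^{-\lambda i}w$. By Lemma \ref{lem:growth}, it satisfies $|x_i(t)|\le|\zeta|e^{\lambda t}$, and it stays in every invariant subspace that contains $w$. The limit inherits both properties. Differentiating the integral equation shows that the limit is a trajectory. The scaling relation follows from uniqueness and the oddness of $\Gamma$.
\end{proof}

\end{document}
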